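# Tree Sparsifiers for Node-Weighted Group Steiner Tree: A Dichotomy for Induced-Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Node-Weighted Group Steiner Tree problem (NW-GST), the input is an $n$-vertex graph with vertex costs, a root and $k$ groups of vertices. The task is to buy a cheapest connected set that contains the root and meets every group. Chalermsook, Das, Laekhanukit and Vaz [SODA'17] approximate NW-GST on graphs of bounded treewidth using *tree sparsifiers*, which are trees whose subtrees represent all solutions at roughly the right cost. We ask which structure prevents a graph from having a small sparsifier.

We answer this for every class of graphs closed under induced minors. The obstruction is a family of chordal graphs that we call *relay graphs*. If the class omits even one relay graph, then its members have sparsifiers of polynomial size and distortion $O(\log^6 n)$, and NW-GST has a polynomial-time $O(\log^7 n\log k)$-approximation on the class. The hidden constants and the degrees of the polynomials depend on the class.

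If the class contains all relay graphs, then sparsifiers of polynomial size need distortion $n^{\Omega(1)}$ in the worst case, even with the pick-one and pick-all constraints used by Chalermsook et al. In this case the Satisfiability Hypothesis also excludes every deterministic polynomial-time polylogarithmic approximation.

## 1 Introduction

An instance of NW-GST consists of an undirected graph $G=(V,E)$ on $n$ vertices, costs $c:V\to\mathbb{Q}_{\ge0}$, a root $r$ and groups $S_1,\dots,S_k\subseteq V$. We seek a cheapest connected set $X\ni r$ that meets every group. Every solution contains $r$, so we take $c(r)=0$.

With costs on edges, the problem is now well understood. The rounding of Garg, Konjevod and Ravi [10] and metric tree embeddings [9] give ratio $O(\log^2 n\log k)$. Hajiaghayi and Yun [11] improved this to $O(\log n\log k)$, and Belgi and Nutov [3] to $O(\log^2k)$. The exponent matches the hardness result of Halperin and Krauthgamer [12].

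With costs on vertices, a polylogarithmic ratio is unlikely in general. The Satisfiability Hypothesis (SH) states that CNF formulas of length $\ell$ cannot be decided in deterministic time $2^{O(\ell^{1-\delta})}$ for any $\delta>0$. Under SH, Belgi and Nutov [4, Theorem 2] exclude ratio $2^{(\log n)^{1-\epsilon}}$ for NW-GST in deterministic polynomial time, for every fixed $\epsilon\in(0,1)$. This holds on chordal graphs with $\log k=\Theta(\log n)$.

**Previous Results on Graph Classes.** Chalermsook, Das, Laekhanukit and Vaz [6] obtained ratio $O(\log n\log k)$ on graphs of bounded treewidth. Chekuri et al. [8] obtained a polylogarithmic ratio on planar graphs. Belgi and Nutov [4, Theorem 3] reach $O(\log^2k)$ whenever a fixed minor or subdivision is excluded. They also classify the classes defined by finitely many forbidden induced subgraphs [4, Theorem 15]. Assuming $\mathrm{FPT}\ne\mathrm{W[1]}$, such a class admits a polylogarithmic ratio exactly when some forest of subdivided stars is forbidden.

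**What Obstructs a Sparsifier?** The tool introduced in [6] is the $(\alpha,\beta)$ *tree sparsifier*. It is a tree with at most $\beta$ nodes that may contain many copies of each vertex and represents every solution up to a factor $\alpha$ in cost. The choice of treewidth in [6] is motivated by grids, which obstruct metric embeddings. This leaves open what obstructs the sparsifiers themselves.

Minors are too coarse for this question. Every graph is a minor of a clique, and NW-GST on a clique is just Set Cover. We therefore work with *induced minors*, which are obtained by deleting vertices and contracting edges. These operations correspond to forbidding a vertex and to having bought a connected set.

### 1.1 Our Contributions

A **relay graph** is built from a rooted tree whose nodes we call *stations*. For each non-leaf station $w$, add a set of new vertices, the *relays* of $w$, that form a clique together with $w$. Join each relay of $w$ to an arbitrary set of children of $w$. Finally, delete the edges of the tree.

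Our main result is that excluding any one relay graph suffices.

**Theorem 1.1.** *For every relay graph $Y$ there is a constant $g$ with the following property. Every $n$-vertex graph with no induced minor $Y$, with arbitrary vertex costs and root, has a $(g\log^6n,\;n^g)$ tree sparsifier. The sparsifier has height $O(\log n)$ and no degree constraints. For fixed $Y$ it can be computed in deterministic polynomial time.*

On trees of height $h$, Group Steiner Tree has a deterministic polynomial-time $O(h\log k)$-approximation [10, 17]. This gives the following.

**Corollary 1.1.** *For every fixed relay graph $Y$, NW-GST has a deterministic polynomial-time $O_Y(\log^7n\log k)$-approximation on graphs with no induced minor $Y$.*

Conversely, relay graphs themselves have no good sparsifiers.

**Theorem 1.2.** *For every constant $g$ there are $\epsilon>0$ and arbitrarily large relay graphs with vertex costs that have no $(n^\epsilon,n^g)$ tree sparsifier, even if pick-one and pick-all nodes are allowed.*

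We also reduce NW-GST on arbitrary graphs to relay graphs with a polylogarithmic loss. Together, these results classify all induced-minor-closed classes.

**Theorem 1.3.** *For a class $\mathcal G$ closed under induced minors, (a) and (b) are equivalent, and they imply (c). Under SH, all three are equivalent.*

- *(a) Some relay graph does not belong to $\mathcal G$.*
- *(b) The graphs in $\mathcal G$, with arbitrary costs and roots, have $(\mathrm{polylog}\,n,\mathrm{poly}\,n)$ tree sparsifiers.*
- *(c) NW-GST on $\mathcal G$ has a deterministic polynomial-time approximation with ratio polylogarithmic in $n$ and $k$.*

Every clique, forest and split graph is an induced minor of a relay graph. So Corollary 1.1 applies, for example, to the graphs that exclude a fixed complete binary tree as an induced minor. When that tree is large, this class contains all cliques and all forests of subdivided stars, and none of the earlier results above covers it.

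Our result does not subsume [4]. On minor-free classes the ratio there is better, and [4] also handles bounded degree, which excludes no induced minor. Our constants come from Ramsey's theorem and are very large. We leave open whether ratio $O(\log^2k)$ is achievable under condition (a).

### 1.2 Overview of Our Techniques

We cover the graph by low-diameter clusters at $O(\log n/\log\log n)$ scales. Up to a polylogarithmic loss, every solution has the following recursive form. It enters a cluster, buys some shortest paths from the center, and continues in smaller clusters that these paths touch. Unfolding all such choices gives a tree of quasi-polynomial size, because naming a path takes $\log n$ bits at every scale.

We shorten the names by describing a path through a constant number of clusters that it touches. Naming a cluster $D$ inside a cluster $C$ takes about $\log(|C|/|D|)$ bits, and these quantities telescope along a branch. Suppose a path of the solution cannot be replaced by a few paths with short names. Then Ramsey's theorem produces either the forbidden graph outright or one layer of a relay graph.

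One layer is no contradiction. We therefore give each subproblem a *rank*, which is the depth of the deepest regular relay graph that can be rooted at its entry point. When the rank drops, we spell out paths in full. This happens a constant number of times on each branch. When the rank does not drop, a new layer would sit on top of relay graphs of the current rank. That is impossible, so short names suffice.

The main difficulty is that the minor must be induced, so the new layer may touch the older ones only at their roots. A name therefore also specifies deeper clusters that the path must *avoid*. These make the name longer. To keep the sum telescoping, we carry one extra path into the next subproblem.

### 1.3 Further related work

Chalermsook et al. [7] improved the running time of [6] and extended the method to higher connectivity.

Several of our ingredients come from earlier work. Unfolding a recursion into a tree goes back to Zelikovsky [16]. Trees with several copies of each vertex, whose number is controlled by volume ratios, appear in the multi-embeddings of Bartal and Mendel [2]. Our clusters are the sparse covers of Awerbuch and Peleg [1]. Naming an object by a few constraints that it satisfies is the idea of sample compression [14, 15]. The algorithm of [4] for excluded subdivisions also restricts the choices to short lists.

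The hard instances of [4] place a clique of choices at each node of a tree. Relay graphs are a variant with a cut vertex above each clique. Our contribution is that no other obstruction exists among induced-minor-closed classes.

## 2 Preliminaries

Logarithms are binary, and we assume $n\ge8$. We identify paths and walks with their vertex sets when convenient. Two vertex sets *touch* if they intersect or an edge joins them. Otherwise they are *anticomplete*.

A *model* of a graph $H$ in $G$ assigns disjoint connected *branch sets* to the vertices of $H$, so that two branch sets touch exactly when their vertices are adjacent. A model exists if and only if $H$ is an induced minor of $G$.

**Universal Relay Graphs.** For $t\ge2$, let $Y(t,\rho)$ be the following relay graph. Its stations form the complete $t$-ary tree of depth $\rho$. Every non-leaf station has $t^2$ relays. Each of these is adjacent to exactly one child, and each child is adjacent to exactly $t$ of them. Put $Y_t=Y(t,t)$.

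In a model of $Y(t,\rho)$, the *root set* is the branch set of the top station. The *body* is the union of the other branch sets.

**Lemma 2.1.** *Every relay graph $Y$ is an induced minor of $Y_t$ for $t>|V(Y)|$.*

*Proof.* Embed the station tree of $Y$ in that of $Y_t$, root to root, leaving one child unused at every non-leaf station. In $Y_t$, number the relays that lead to each child from $1$ to $t$. The branch set of the $j$-th relay of a station of $Y$ consists of relay number $j$ of the unused child and relay number $j$ of every child to which it should be adjacent. ∎

**Clusters.** Put $\lambda=\lceil\log n\rceil+1$ and $\gamma=8\lambda$. Let $L$ be the least integer with $\gamma^L\ge2n^2$. Then
$$L\le\lambda,\qquad L\log\lambda=O(\lambda),\qquad \gamma^L=n^{O(1)},\qquad 4^L\le n^2 .$$

The cost of a path includes both of its ends. Let $\mathrm{Ball}(u,x)$ be the set of vertices reachable from $u$ by a path of cost at most $x$.

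**Lemma 2.2** (after [1, 13]). *For $1\le j\le L$ one can compute in polynomial time a family of vertex sets, the clusters of level $j$, colored with $\lambda$ colors, such that:*

1. *every nonempty $\mathrm{Ball}(u,\gamma^j)$ lies in a cluster;*
2. *any two vertices of a cluster are joined inside it by a path of cost at most $\gamma^{j+1}/2$;*
3. *distinct clusters of the same color are anticomplete.*

*Proof.* Let $\Gamma$ have a node for each $u$ with $c(u)\le\gamma^j$. Two nodes are adjacent if their balls touch. For each color in turn, work in the subgraph of $\Gamma$ induced by the uncolored nodes. Grow a breadth-first region from any node until the next layer would fail to double it. Color the region, remove it and the next layer from the working graph, and repeat.

Each region has radius at most $\log n$, and each color takes at least half of the uncolored nodes. A cluster is the union of the balls in one region. Properties 1 and 3 are immediate. For Property 2, we pass through at most $2\lambda$ balls and pay at most $2\gamma^j$ in each. ∎

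The clusters of level $0$ are the singletons. Every cluster carries its level and, if that level is positive, its color. Each vertex lies in at most $M=\lambda L+1$ clusters, and $4M\le\gamma^2$.

For a cluster $C$ of level $j\ge1$, put $\Delta(C)=\gamma^{j+1}/2$. Fix a *center* $z_C\in C$ and a tree of cheapest paths from $z_C$ in $G[C]$. The paths of this tree that start at $z_C$ are the **spokes** of $C$. Each spoke costs at most $\Delta(C)$.

## 3 Constructing the Sparsifier

Consider a rooted tree with nonnegative edge lengths, in which some non-root nodes are labeled by vertices of $G$. Inner nodes may be marked *pick-one* or *pick-all*. A subtree containing the root is *canonical* if each of its pick-one nodes keeps exactly one child and each of its pick-all nodes keeps every child.

The tree is an $(\alpha,\beta)$ **tree sparsifier** if it has at most $\beta$ nodes and satisfies two conditions.

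- *(Completeness.)* For every connected $X\ni r$, some canonical subtree of length at most $\alpha\,c(X)$ has all of $X$ among its labels.
- *(Soundness.)* The labels of every canonical subtree lie in a connected set $X\ni r$ whose cost is at most the length of the subtree.

This is the notion of [6] for singleton groups, with containment of the covered set in place of equality. It serves all families of groups at once. Pick-one and pick-all are the degree constraints that the construction and the rounding in [6] use. The sparsifier of this section needs neither.

By Lemma 2.1, we may fix $t\ge2$ such that $G$ has no induced minor $Y_t$.

**Normalizing the Costs.** For each positive cost value $\theta$, raise all costs below $\theta/n$ to $\theta/n$. A set whose most expensive vertex costs $\theta$ at most doubles in cost, and it then costs at most $n\theta$. We build one tree for each $\theta$ and identify their roots. We also attach a leaf of length zero for each vertex reachable from $r$ at cost zero.

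Raising costs preserves soundness. Using $\theta/n$ as the unit, we may therefore assume that all costs are at least $1$ and prove completeness only for $c(X)\le n^2$. In the soundness condition we need not pay for $r$, whose true cost is zero.

**Lemma 3.1.** *Let $X\ni r$ be connected with $c(X)\le n^2$. There is a rooted tree $\mathcal K$, called the skeleton, with a cluster $C_a$ for each node $a$ and a nonempty set $Q_a$ of spokes of $C_a$ for each inner node $a$, such that:*

1. *the cluster of the root has positive level and contains $r$;*
2. *the clusters of the leaves are the level-$0$ clusters $\{v\}$ for $v\in X$, each occurring once;*
3. *if $b$ is a child of $a$, then $C_b\subseteq C_a$, the level of $C_b$ is lower than that of $C_a$, and some spoke in $Q_a$ touches $C_b$;*
4. *$\sum_a|Q_a|\,\Delta(C_a)\le\gamma^2L\,c(X)$, where the sum is over the inner nodes.*

*Proof.* The inner nodes are subtrees $S$ of a spanning tree of $G[X]$, beginning with the whole tree. Given $S$, let $j$ be least with $c(S)\le\gamma^j/2$. Then $1\le j\le L$. Choose $x\in S$, and let $C_S$ be a cluster of level $j$ containing $\mathrm{Ball}(x,\gamma^j)$.

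Root $S$ anywhere. Repeatedly take a deepest vertex whose remaining subtree costs more than $\gamma^{j-1}/2$, put it in a set $Z$, and remove that subtree. Then $1\le|Z|\le2c(S)/\gamma^{j-1}$, and every component of $S-Z$ costs at most $\gamma^{j-1}/2$. The children of $S$ are these components, together with a leaf for each vertex of $Z$. Let $Q_S$ consist of the spokes that end in $Z$.

Each component $S'$ has a neighbor in $Z$, and its cluster has level at most $j-1$. Every vertex of $C_{S'}$ is thus reachable from $x$ at cost at most $c(S)+\gamma^j/2\le\gamma^j$. This gives Property 3. Finally, $|Q_S|\Delta(C_S)\le\gamma^2c(S)$, and each vertex lies in at most $L$ of the subtrees $S$. ∎

### 3.1 States, Moves and Prices

Fix orders on the vertices and on the spokes of each cluster. A **state** is a pair $(C,f)$, where $C$ is a cluster and $f$ is a vertex touching $C$.

Let $C$ have positive level. The *entry spoke* $E(C,f)$ is the spoke ending at $f$ if $f\in C$, and otherwise the spoke ending at the first neighbor of $f$ in $C$. For a spoke $P$ of $C$, the walk $W(C,f,P)$ starts at $f$, follows $E(C,f)$ back to $z_C$, and then follows $P$.

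Suppose this walk touches a cluster $C'\subseteq C$ of lower level, and let $f'$ be its first vertex that touches $C'$. Then there is a **move** via $P$ from $(C,f)$ to $(C',f')$.

**Definition 1.** A *test* in $C$ is a pair $(B,D)$ of clusters with $D\subseteq B\subseteq C$, where $B$ has positive level. At the state $(C,f)$, a spoke $P$ *passes* the test if both of the following hold:

- the walk $W(C,f,P)$ touches $B$;
- for the first vertex $f'$ of this walk that touches $B$, the set $\{f'\}\cup E(B,f')$ is anticomplete to $D$.

If some spoke passes all tests in a set $I$, then $P(I)$ denotes the first such spoke.

Let $s=s(t)$ be the constant from Lemma 3.3 below.

**Definition 2.** The *price* of a spoke $P$ at $(C,f)$ is the least integer $x\in[1,n]$ such that $P=P(I)$ for some set $I$ of at most $s$ tests $(B,D)$, each with $|D|\ge|C|/x$. If there is no such integer, the price is $n$.

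At most $Mx$ clusters inside $C$ have size at least $|C|/x$, and there are at most $n$ spokes. Hence, at any state and for any $x\ge1$,
$$\text{at most }(2Mx)^{2s}\text{ spokes have price at most }x. \tag{1}$$

### 3.2 Assembling the Tree

An *itinerary* is a sequence of moves that starts at a state $(C,r)$, where $C$ has positive level and contains $r$. It has at most $L$ moves. It is **admissible** if the product of the prices of its spokes is at most $n^{3t+8}$.

Write each admissible itinerary as an alternating sequence of states and spokes. The sparsifier $\widehat T$ is the tree of all prefixes of these sequences, rooted at the empty sequence. Its lengths and labels are as follows.

- Appending a spoke $P$ to a state $(C,f)$ has length $c(E(C,f))+c(P)\le2\Delta(C)$.
- Appending a state with the level-$0$ cluster $\{v\}$ has length $c(v)$, and the new node is labeled $v$.
- All other edges have length zero.

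The height of $\widehat T$ is at most $2L+1$.

**Proposition 3.1.** *$\widehat T$ has $n^{O(st)}$ nodes and can be constructed with $n^{O(st)}$ arithmetic operations.*

*Proof.* We count admissible itineraries. Choose a vertex of the last cluster. All clusters of the itinerary contain it, so there are at most $2(\lambda+1)^L$ choices for the sequence of clusters. Round each price up to a power of two. There are at most $\lambda^L$ choices for the rounded prices.

By (1), there are then at most $\big((4M)^Ln^{3t+8}\big)^{2s}$ choices for the spokes. The clusters and spokes determine the states. Since $\gamma^L=n^{O(1)}$, the total is $n^{O(st)}$.

The prices at a state are found by enumerating $n^{O(s)}$ sets of tests, so the tree can be generated from the top. ∎

### 3.3 Soundness

Take a subtree of $\widehat T$ containing the root. Let $X$ consist of $r$ and all vertices whose costs are counted by the edges of the subtree.

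We use induction from the root to show that the vertex $f$ of each state $(C,f)$ in the subtree is joined to $r$ inside $X$. This holds for the initial states. Appending a spoke $P$ adds the walk $W(C,f,P)$, which starts at $f$ and contains the vertex $f'$ of every following state. A label $v$ touches the vertex of its state and is paid for. Hence $X$ is connected and contains all labels, and $c(X\setminus\{r\})$ is at most the length of the subtree.

### 3.4 Completeness

The next two notions are used only in the analysis.

**Definition 3.** The *rank* of a state $(C,f)$ is the largest $\rho$ such that $G[C\cup\{f\}]$ has a model of $Y(t,\rho)$ with $f$ in the root set. A test $(B,D)$ is *$\rho$-certified* if $G[B]$ has a model of $Y(t,\rho)$ with $z_B$ in the root set and with its body inside $D$.

Since $G$ has no induced minor $Y_t$, all ranks lie in $\{0,\dots,t-1\}$.

**Lemma 3.2.** *A move never increases the rank.*

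*Proof.* Consider a move from $(C,f)$ to $(C',f')$ and a model witnessing the rank of $(C',f')$. Its body lies in $C'$. The part of the walk before $f'$ is anticomplete to $C'$, so we may add it to the root set. This gives a model for $(C,f)$. ∎

The next lemma is the core of the argument. We prove it in Section 3.5.

**Lemma 3.3 (Covering Lemma).** *There are $s$ and $\delta>0$, depending only on $t$, with the following property. Let $(C,f)$ be a state of rank $\rho$. Let $\mathcal I$ be a nonempty set of $\rho$-certified tests $(B_i,D_i)$ in $C$, with the $B_i$ pairwise anticomplete. Suppose that one spoke passes all of them. Then for some $I\subseteq\mathcal I$ with $|I|\le s$, the walk $W(C,f,P(I))$ touches at least $\delta|\mathcal I|$ of the clusters $B_i$.*

Fix $X$ and its skeleton $\mathcal K$. We identify each leaf with its vertex and construct an itinerary ending at every leaf.

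**Choosing the itineraries.** We use a recursive procedure. A call receives three things:

- a subtree $\mathcal S$ of $\mathcal K$, formed by the paths from a node $a$ to some of the leaves below it;
- an itinerary $\sigma$ that ends in a state $(C_a,f)$;
- at most one *extra spoke* of $C_a$.

The first call receives all of $\mathcal K$, the initial state $(C_a,r)$ of its root $a$, and no extra spoke. If $a$ is a leaf, the call does nothing. Otherwise let $\rho$ be the rank of $(C_a,f)$, and let $Q$ be $Q_a$ together with the extra spoke.

Call a node of $\mathcal S$ *near* if $W(C_a,f,P)$ touches its cluster for some $P\in Q$. Ancestors in $\mathcal S$ of near nodes are near, and all children of $a$ in $\mathcal S$ are near. For each near node $b\ne a$, fix such a spoke $P_b$. The *trial move* to $b$ goes via $P_b$ to a state $(C_b,f_b)$. If $b$ is not a leaf, put $E_b=E(C_b,f_b)$.

Consider a leaf $v$ of $\mathcal S$, and let $b$ be the deepest near node on the path from $a$ to $v$. Two cases finish the itinerary of $v$ immediately.

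**(i)** If $b=v$, extend $\sigma$ by the trial move.

**(ii)** If $b\ne v$ and $E_b$ touches $v$, extend $\sigma$ by the trial move and then by the move via $E_b$ to $\{v\}$.

Otherwise, let $e=e(v)$ be the highest node on the path from $b$ to $v$ whose cluster is anticomplete to $E_b$. Then $e\ne b$. Let $b'$ be the parent of $e$. The *trial route* to $e$ consists of:

1. the trial move to $b$;
2. the move via $E_b$ to $C_{b'}$, if $b'\ne b$;
3. the move to $C_e$ via a fixed spoke of $Q_{b'}$ that touches $C_e$.

This route ends in a state $(C_e,f_e)$ of rank at most $\rho$. All leaves of $\mathcal S$ below $e$ have the same $b$, the same $e$ and the same trial route.

**(iii)** If $(C_e,f_e)$ has rank less than $\rho$, extend $\sigma$ by the trial route. Make one recursive call, with no extra spoke, for the subtree of $\mathcal S$ rooted at $e$.

**(iv)** If $(C_e,f_e)$ has rank $\rho$, we move only as far as $C_b$, using a spoke of low price. The next claim lets us find one.

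**Claim 1.** *In case (iv), the spoke $P_b$ passes the test $(C_b,C_e)$, and this test is $\rho$-certified.*

*Proof.* The vertex $f_b$ lies on $W(C_a,f,P_b)$. So it touches no cluster of a node strictly below $b$ on the path to $v$. Also, $E_b$ is anticomplete to $C_e$. Hence $P_b$ passes the test.

Take a model witnessing the rank of $(C_e,f_e)$. Its body lies in $C_e$. It suffices to add to its root set a connected subset of $C_b$ that contains $z_{C_b}$ and $f_e$, and in which only $f_e$ touches $C_e$.

If $b'=b$, then $f_e$ lies on the spoke used in the last move, and we take that spoke up to $f_e$. If $b'\ne b$, then $f_b$ does not touch $C_{b'}$, so the last move starts at a vertex of $E_b$. We take $E_b$ together with the walk of the last move up to $f_e$. ∎

For each node $b$ that has leaves in case (iv), choose among their nodes $e(v)$ one with the largest cluster, and call that cluster $D_b$. Partition these nodes $b$ into classes according to:

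- the spoke $P_b$;
- the level and color of $C_b$;
- the integer $\lfloor\log\log(2|C_a|/|D_b|)\rfloor$.

There are $O(|Q|\lambda L\log\lambda)=O(|Q|\lambda^2)$ classes.

In each class, keep one test $(C_b,D_b)$ for every distinct cluster $C_b$. Apply Lemma 3.3 repeatedly to the tests whose clusters $C_b$ are not yet touched. After $O(\lambda/\delta)$ rounds we have spokes whose walks touch every $C_b$ of the class. We call these spokes *substitutes*.

Within a class, each value $2|C_a|/|D_b|$ is at most the square of any other. So for a leaf $v$ in case (iv), every substitute of its class has price at most
$$\big(2|C_a|/|D_b|\big)^2\le\big(2|C_a|/|C_{e(v)}|\big)^2. \tag{2}$$

For each such $b$, extend $\sigma$ by a move to $C_b$ via a substitute of its class. Then make one recursive call for the paths from $b$ to its leaves in case (iv), **with extra spoke $E_b$**. This completes the procedure.

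**Bounding the prices.**

**Claim 2.** *The itinerary of every leaf $v$ is admissible.*

*Proof.* By Lemma 3.2, case (iii) occurs at most $t-1$ times for $v$. Cases (i) and (ii) end the itinerary. These three cases contribute at most $3t$ moves, each of price at most $n$.

Let $a_0,a_1,\dots$ be the top nodes of the successive calls containing $v$. Continue the sequence with $a_i=v$ after the last call. Each $a_{i+1}$ lies at or below the deepest near node on the path to $v$ in call $i$. In particular, it is strictly below $a_i$ unless $a_i=v$.

Suppose case (iv) occurs at $a_i$, with nodes $b$, $b'$ and $e$. Then $a_{i+1}=b$. The extra spoke $E_b$ makes $b'$ near in the next call, so $a_{i+2}$ is at or below $b'$. Hence $a_{i+3}$ is at or below $e$. By (2), the price of this move is at most $(2|C_{a_i}|/|C_{a_{i+3}}|)^2$.

All ratios $|C_{a_i}|/|C_{a_{i+3}}|$ are at least $1$, and their product over all $i$ is at most $n^3$. Case (iv) occurs at most $L$ times. So the product of all prices is at most $n^{3t}\cdot4^Ln^6\le n^{3t+8}$. ∎

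**Bounding the length.**

**Claim 3.** *The itineraries span a subtree of $\widehat T$ of length $O(\lambda^6/\delta)\,c(X)$.*

*Proof.* We first show that the subtrees passed on by one call are node-disjoint. A subtree arising from a near node $b$ contains only nodes whose deepest near ancestor is $b$, where a node counts as its own ancestor. For fixed $b$, the distinct nodes $e(v)$ are pairwise incomparable. Thus the subtrees of case (iii) are disjoint from each other and from the paths to the leaves of case (iv). None of these subtrees contains $a$. It follows that every node of $\mathcal K$ is the top node of at most one call.

The call at $a$ appends to $\sigma$ only spokes of $Q$ and substitutes. Since $|Q|\le2|Q_a|$, there are $O(|Q_a|\lambda^3/\delta)$ of them, each giving an edge of length at most $2\Delta(C_a)$.

For an inner node $x$ strictly below $a$, the same call creates at most one intermediate state. It does so in the role of $b$ if $x$ is near, and in the role of $b'$ otherwise. It appends at most $|Q_x|+1$ spokes to that state. Each $x$ has at most $L$ proper ancestors.

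The edges into the labeled nodes have total length $c(X)$. By Lemma 3.1, the whole length is at most
$$c(X)+O(\lambda^3/\delta+L)\sum_a|Q_a|\Delta(C_a)=O(\lambda^6/\delta)\,c(X).\qquad∎$$

Claims 2 and 3 give completeness. Together with Proposition 3.1 and Section 3.3, this proves Theorem 1.1, subject to Lemma 3.3.

### 3.5 Proof of Lemma 3.3

Let $N$ be such that every graph on $N$ vertices has an independent set of size $|V(Y_t)|$ or a clique of size $t^2$. Put
$$s=1+\binom N2+\binom Nt .$$
By Ramsey's theorem, there is $d\ge sN$ such that every coloring of the $s$-subsets of $[d]$ with $s!$ colors has a monochromatic subset of size $sN$. Put $\delta=1/(2d^{s+1})$.

Write $W_I=W(C,f,P(I))$. This is defined for all $I\subseteq\mathcal I$, because one spoke passes all the tests. Suppose, for contradiction, that every $W_I$ with $|I|\le s$ touches fewer than $\delta|\mathcal I|$ of the clusters $B_i$. Taking $|I|=1$ shows that $|\mathcal I|>1/\delta\ge2d$.

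**Isolating the tests.** Choose a random sequence of $d$ distinct tests. Fix $s$ positions, holding the set $I$, and one further position. The probability that $W_I$ touches the cluster $B_i$ at the further position is less than $\delta|\mathcal I|/(|\mathcal I|-s)\le2\delta$. By a union bound, there are $d$ tests, which we number $1,\dots,d$, such that
$$\text{for every $s$-subset } I\subseteq[d]\text{ and every } i\in[d]:\quad W_I\text{ touches }B_i\iff i\in I. \tag{3}$$

Each $i$ is missed by some $I$. So the common part $\{f\}\cup E(C,f)$ of the walks touches none of $B_1,\dots,B_d$. In particular, $W_I$ first touches each $B_i$ with $i\in I$ on the spoke $P(I)$, strictly after $z_C$.

**Fixing the order.** Color each $s$-subset $I$ by a permutation that sorts its elements by the time at which $P(I)$ first touches their clusters. Take a monochromatic set of size $sN$ and cut it into $s$ consecutive blocks of size $N$. We can then order the blocks as $A_1,\dots,A_s$ so that the following holds. Whenever $I$ has one element in each block, the times of first touch along $P(I)$ are nondecreasing from $A_1$ to $A_s$.

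Assign the $\binom N2$ blocks after $A_1$ to the pairs in $[N]$. Assign the last $\binom Nt$ blocks to the $t$-subsets of $[N]$. For $j\in[N]$, define $I_j$ as follows.

- From $A_1$, it takes element number $j$.
- From a block assigned to a set $J$, it takes element number $\min J$ if $j\in J$, and element number $j$ otherwise.

Put $P_j=P(I_j)$. For a block assigned to $J$, let $(B_J,D_J)$ be the test at its element number $\min J$. By (3),
$$P_j\text{ touches }B_J\iff j\in J. \tag{4}$$

**Separating the paths.** Let $x_j$ be the first vertex of $P_j$ that touches the cluster of its element of $A_1$. No earlier vertex of $P_j$ touches any of $B_1,\dots,B_d$. Call the part of $P_j$ from $x_j$ onward its *tail*.

By (3), $x_j$ lies neither on $E(C,f)$ nor on any $P_{j'}$ with $j'\ne j$. All spokes are root paths of one tree, so the whole tail of $P_j$ is disjoint from those spokes.

Let $R$ be the union of $\{f\}$, $E(C,f)$ and the parts of the spokes $P_j$ strictly before $x_j$. Then $R$ is connected and anticomplete to $B_1,\dots,B_d$. It is disjoint from all tails and adjacent to every $x_j$.

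Let $U_j$ be the subpath of $P_j$ from $x_j$ to the vertex where $P_j$ first touches its cluster from the last block assigned to a pair. Then $U_j$ touches $B_J$ for every pair $J\ni j$. The paths $U_j$ are pairwise disjoint. By the choice of $N$, one of two cases holds.

**Case 1: $|V(Y_t)|$ of the paths $U_j$ are pairwise anticomplete.** Here we use the blocks assigned to pairs. Identify the indices of these paths with the vertices of $Y_t$. For each edge $J=\{j,j'\}$ of $Y_t$, take a shortest path from $U_j$ to $U_{j'}$ in $G[U_j\cup B_J\cup U_{j'}]$. Its interior lies in $B_J\setminus(U_j\cup U_{j'})$. Add this interior to the branch set $U_j$.

The clusters $B_J$ are pairwise anticomplete, and by (4) each touches only its own two paths. We obtain a model of $Y_t$ in $G$, which is a contradiction.

**Case 2: $t^2$ of the paths $U_j$ pairwise touch.** Here we use the blocks assigned to $t$-subsets. Split the $t^2$ indices into $t$ sets of size $t$. For such a set $J$ and $j\in J$, let $f_j$ be the first vertex of $P_j$ that touches $B_J$. Let $H_j$ be the subpath of $P_j$ from $x_j$ to $f_j$.

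The order of the blocks gives $H_j\supseteq U_j$. So $R$ and the $t^2$ paths $H_j$ are disjoint connected sets that pairwise touch. The vertex $f_j$ is not in $B_J$, since otherwise its predecessor would touch $B_J$. Thus $H_j$ is disjoint from $B_J$ and touches it only at $f_j$. By (4), $H_j$ is anticomplete to the clusters of the other $t-1$ sets.

For each of the $t$ sets $J$, take a model of $Y(t,\rho)$ that certifies $(B_J,D_J)$. Add the spokes $E(B_J,f_j)$ for $j\in J$ to its root set. They all contain the center of $B_J$, so the root set stays connected. It is now adjacent to $H_j$ for every $j\in J$.

Since $P_j$ passes the test, both $f_j$ and $E(B_J,f_j)$ are anticomplete to $D_J$, which contains the body. So the enlarged sets still form a model inside $B_J$, and no $H_j$ touches its body.

Take $R$ as the top station, the paths $H_j$ as its relays, and these $t$ models below them. This is a model of $Y(t,\rho+1)$ in $G[C\cup\{f\}]$ with $f$ in the root set. It contradicts the rank of $(C,f)$. ∎

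## 4 Lower Bounds on Relay Graphs

### 4.1 Proof of Theorem 1.2

**The instance.** Fix an integer $q\ge2$, and let $p$ be a sufficiently large prime. Put
$$\mu=\big\lfloor p^{1/(q2^{q+3})}\big\rfloor,\qquad m_i=\mu^{2^i},\qquad b_i=m_0m_1\cdots m_{i-1}.$$
Then $m_i=\mu b_i$, and $m_i^{q+1}\le p^{1/8}$ for $i<q$.

The station tree has depth $q$ and root $r$. A station of depth $i<q$ has a child for each pair $(x,y)\in[m_i]\times\mathbb F_p$. It has a relay for each polynomial $\phi$ over $\mathbb F_p$ of degree less than $q$. This relay has *depth* $i$, costs $1/b_i$, and is adjacent to the children $(x,\phi(x))$. Stations cost nothing.

We have $n\le p^{4q}$. Any $q$ distinct stations of depth $i+1$ have at most one common neighbor among the relays of depth $i$.

Choose one relay at every non-leaf station. Let $X$ be the set reachable from $r$ through stations and chosen relays. We call such a set *standard*. It contains $b_i$ stations of depth $i$, and $c(X)=q$.

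**From sparsifiers to formulas.** Suppose there is an $(\alpha,\beta)$ tree sparsifier with $\alpha=\sqrt\mu$. Give each edge a variable, which carries the length of the edge and the label of its lower end.

The canonical subtrees are the monomials of a formula of size $O(\beta)$. A pick-one node is a sum, a pick-all node is a product, and an unmarked node is a product of terms of the form $1+(\cdot)$. By [5], a formula of size $O(\beta)$ over $+$ and $\times$ can be rewritten, without subtraction, with fan-in two and depth $h=O(\log\beta)$.

A *parse tree* keeps one input of each sum gate that it reaches and both inputs of each product gate. Its length and labels are those of its variables. Nothing cancels, so the parse trees of the new formula yield exactly the canonical subtrees.

Let $h_0=\frac12q^2\log p$, and assume for contradiction that $h\le h_0$.

For a gate $u$ and a station $w$ of depth $i+1$, consider the least length of a parse tree of $u$ that has a label at or below $w$. This length is infinite if there is no such parse tree. Let $K_i(u)$ consist of the $\lfloor p^{1/4}\rfloor$ stations of depth $i+1$ for which it is smallest, with ties broken in a fixed way.

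Take a standard set $X$ and a parse tree $F$ of length at most $\alpha q$ whose labels include $X$. A gate $u$ of $F$ is *$i$-open* if the part of $F$ rooted at $u$ has a label at or below a station of depth $i+1$ outside $K_i(u)$. Input gates are never open.

**Claim 4.** *$F$ has at most $q^2\alpha b_i$ pairwise incomparable $i$-open gates.*

*Proof.* Suppose there are $A=\lfloor q^2\alpha b_i\rfloor+1$ such gates. For large $p$ we have $A\le m_i$. At each of these gates $u$, we may replace the part of $F$ rooted at $u$ so that it has a label at or below any station of $K_i(u)$ that we choose. By the definition of $K_i(u)$, the length does not increase.

Choose these stations one at a time. Avoid the stations already chosen, and avoid the children adjacent to any relay of depth $i$ that already has $q$ chosen neighbors. This forbids at most $A+A^qm_i\le2p^{1/8}$ stations, so a choice is always available. We obtain $A$ distinct stations, at most $q$ of which are adjacent to any one relay of depth $i$.

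A connected set containing $r$ and the new labels must contain, for each chosen station, an adjacent relay of depth $i$. It therefore costs at least $A/(qb_i)>\alpha q$. This contradicts soundness. ∎

**Counting.** Call the maximal complete subtrees of $F$ that contain no $i$-open gate the *$i$-pieces*. They partition the inputs of $F$. The parent of a piece lies on the path from the output to a lowest $i$-open gate. So by Claim 4, there are at most $3h_0q^2\alpha b_i$ pieces.

Assign each of the $b_q$ leaf stations $v\in X$ to an input of $F$ labeled $v$. Let $w_i(v)$ be the ancestor station of $v$ at depth $i$. Consider the children of $w_i(v)$ that lie at or above a leaf station of $X$ assigned to the same $i$-piece as $v$. Call $v$ *$i$-bad* if there are fewer than $q$ such children.

Summing over the stations of depth $i$ in $X$ and over the pieces, the number of $i$-bad leaves is at most
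$$b_i\cdot3h_0q^2\alpha b_i\cdot q\cdot\frac{b_q}{b_{i+1}}=\frac{3h_0q^3\alpha}{\mu}\,b_q<\frac{b_q}{q}.$$

Hence some leaf $v$ is not $i$-bad for any $i<q$. Let $u_i$ be the top gate of its $i$-piece. This gate is not $i$-open. So the relay that $X$ uses at $w_i(v)$ is adjacent to $q$ stations of $K_i(u_i)$, and these stations determine it.

The $q$ relays on the way to $v$ are therefore determined by an input gate, $q$ of its ancestors, and $q$ members of each of $q$ lists. The number of possibilities is at most
$$2^h(h+1)^q\,p^{q^2/4}<p^{q^2}.$$

We have found a family of fewer than $p^{q^2}$ tuples of relays, with one relay of each depth per tuple, such that every standard set contains one of the tuples. The family does not depend on $X$. Now choose the relays independently and uniformly at random. A given tuple lies in $X$ with probability at most $p^{-q^2}$, so some standard set contains none of them. This is a contradiction.

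Thus $h>\frac12q^2\log p\ge\frac q8\log n$, and so $\beta\ge n^{\Omega(q)}$ with an absolute hidden constant. Also, $\sqrt\mu\ge n^{\epsilon}$ for some $\epsilon=\epsilon(q)>0$. Taking $q$ large in terms of $g$ proves Theorem 1.2. ∎

### 4.2 Hardness of Approximation

**Proposition 4.1.** *There is a deterministic polynomial-time reduction from NW-GST on arbitrary graphs to NW-GST on relay graphs. It keeps the number of groups and loses a factor $O(\log^3n)$ in the approximation ratio.*

*Proof.* Instances of optimum zero are solved directly. Otherwise we try every value $\theta$ in the normalization of Section 3 and keep the best solution found. Lemmas 2.2 and 3.1 hold for all graphs.

The stations are the chains $C_0\supseteq\dots\supseteq C_i$ of clusters with strictly decreasing levels, where $C_0$ has positive level and contains $r$. The children of a chain are its extensions by one cluster. There are at most $2n(\lambda+1)^L=n^{O(1)}$ chains.

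A chain that ends in a cluster $C$ of positive level costs $\Delta(C)$. It has a relay of cost $c(P)$ for every spoke $P$ of $C$, adjacent to the extensions by clusters that $P$ touches. A chain that ends in the level-$0$ cluster $\{v\}$ costs $c(v)$ and belongs to the groups that contain $v$. The root is an additional top station with a single relay, adjacent to all chains of one cluster. The top station and its relay cost nothing.

The skeleton of a solution $X$ gives a solution in the relay graph of cost at most $(2\gamma^2L+1)c(X)$.

Conversely, take a solution in the relay graph. With each non-root station, it contains the parent station and one of its relays adjacent to that station. With each relay, it contains the station of that relay. Process its stations from the top, and buy the spokes that correspond to its relays.

At a chain of one cluster, buy the spoke that ends at $r$. At a longer chain that ends in a cluster $C$ of positive level, some spoke already bought touches $C$. We connect $z_C$ to it at cost at most $\Delta(C)$. At a chain that ends in $\{v\}$, buy $v$. The result is a solution in $G$ of no greater cost. ∎

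*Proof of Theorem 1.3.* Theorem 1.1 and Corollary 1.1 show that (a) implies (b) and (c). Suppose (a) fails, so that $\mathcal G$ contains every relay graph. Then (b) fails by Theorem 1.2. By Proposition 4.1, an algorithm as in (c) would give a deterministic polynomial-time approximation on all graphs with ratio polylogarithmic in $n$ and $k$. Under SH, this contradicts [4, Theorem 2]. ∎
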